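# Partial Synchronization Can Break Momentum: A Sharp Step-Size Threshold for Error Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-efficient SGD with error reset (CSER) averages a random part of the model and leaves Nesterov's momentum local. We ask whether this communication can destroy the convergence that each worker would have alone. It can, even when all workers share one smooth, strongly convex loss. Let $\beta$ be the momentum parameter and $p$ the fraction of the model reset per iteration. We prove that the largest safe step size has exact order $(1-\beta)\max\{1-\beta,p\}/L$. Below it, the single-worker bound survives any compression ratio. Above it, the expected loss can grow exponentially, even at step sizes that are safe for every quadratic and for periodic full averaging. We then show that synchronizing a different vector removes the threshold at the same bandwidth. The resulting method tolerates the step size $1/L$ and has an accelerated term $O(1/T^2)$ that is independent of the compression ratio.

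## 1 Introduction

Bandwidth often limits distributed training. A cheap remedy is to let every worker keep its own model and to average only a few coordinates at a time. Xie et al. [1] built CSER on this operation, which they call partial synchronization. Variants now appear in federated learning and language-model training [2–6]. The local optimizer usually carries momentum, and all experiments in [1] use the momentum variant M-CSER.

The guarantee for M-CSER allows step sizes up to $(1-\beta)/(2L)$ at any compression ratio. However, it assumes bounded gradients, which rules out exponential divergence in advance. Analyses of local momentum that avoid this assumption [7, 8] need a step size that shrinks with the communication rate. Neither kind of result tells us whether partial synchronization is itself harmless.

In this paper, we answer this question in the setting most favorable to communication: the loss is convex and the workers have identical data. Any instability that a lone worker does not have must then come from the synchronization.

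Our contributions are as follows:

- We determine the largest safe step size of M-CSER up to absolute constants, jointly in the momentum, the compression ratio and the reset interval.
- We separate partial from periodic synchronization. On a two-dimensional squared hinge loss, M-CSER diverges almost surely. Full averaging at the same bandwidth is stable, and so is not communicating at all.
- We propose *look-ahead reset*, which is stable at step size $1/L$ for every momentum parameter and every schedule of shared masks. We prove an accelerated rate and a linear speedup for it on heterogeneous data.

## 2 Related work

Algorithm 1 is M-CSER with the blockwise sparsifier, in the form of [1, Appendix A.4]. The routine PSync replaces the selected coordinates of a vector by their average over the workers and leaves the rest unchanged. Line 5 synchronizes part of the update, and Line 6 is the error reset. The buffer $m_{i,t}$ is never averaged.

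> **Algorithm 1: M-CSER [1]**
> 1. Initialize $x_{i,0}=x_0$ and $m_{i,0}=0$ for all $i\in[n]$.
> 2. For $t=1,\dots,T$, on all workers $i$ in parallel:
> 3. $\quad g_{i,t}\leftarrow\nabla f(x_{i,t-1};\xi_{i,t})$
> 4. $\quad m_{i,t}\leftarrow\beta m_{i,t-1}+g_{i,t}$
> 5. $\quad x_{i,t-\frac12}\leftarrow x_{i,t-1}-\mathrm{PSync}(\eta(\beta m_{i,t}+g_{i,t}),\mathcal C_2)$
> 6. $\quad x_{i,t}\leftarrow\mathrm{PSync}(x_{i,t-\frac12},\mathcal C_1)$ if $H\mid t$, and $x_{i,t}\leftarrow x_{i,t-\frac12}$ otherwise

Write $\gamma=1-\beta$. The closest guarantees without bounded gradients concern full averaging at rate $p$ on non-convex losses. Yu et al. [7] also average the buffers, while DES-LOC [8] allows them to stay local. In our normalization, these two cases require $\eta=O(\gamma\min\{\gamma,p\}/L)$. The recent analysis of sparse averaging in [6] has no momentum and assumes bounded second moments. For convex local SGD without momentum, step sizes independent of $H$ are known [9].

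Momentum has other known failure modes. Heavy ball can cycle on a piecewise quadratic [10], and Nesterov's method can diverge when the sampled Hessian changes [11]. Its trajectories can also be exponentially sensitive to initialization [12, 13]. The stability of *outer* momentum under noise is studied in [14]. In our examples the loss is fixed and the noise is additive. We know of no earlier result in which partial averaging causes the divergence.

Our remedy uses the standard three-sequence form of acceleration [15]. Averaging a dual variable goes back to distributed dual averaging [16], and primal averaging has been used in local and decentralized training [17, 18]. We claim no novelty for these ingredients.

## 3 Methodology

We minimize $F=\frac1n\sum_iF_i$, where $F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi)$.

**Definition 1 (GRBS [1]).** The coordinates are split into $B$ blocks. At level $\delta$, the compressor selects $\delta B$ blocks uniformly at random. All workers use the same selection.

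The compressors $\mathcal C_1,\mathcal C_2$ use the same blocks and have levels $\delta_1\in[0,1]$ and $\delta_2\in[0,1)$. Throughout,
$$\gamma=1-\beta,\qquad \alpha=\eta/\gamma,\qquad p=\delta_1/H .$$

### 3.1 How a reset injects energy

Full averaging cannot increase the mean loss of the workers, by Jensen's inequality. Partial averaging can, because it leaves the convex hull of the local models. It still cannot increase their mean squared distance to a minimizer, which is all that plain SGD needs. Momentum converts the extra loss back into distance.

For example, take two workers, $w_{1,2}=(\pm1,1)/\sqrt2$, and
$$F(x)=\tfrac\lambda2\langle w_1,x\rangle_-^2+\tfrac\lambda2\langle w_2,x\rangle_-^2+\tfrac\mu2\|x\|^2,\qquad s_-=\max\{-s,0\}.\tag{1}$$
Let $\mu=0$, $\eta=1/\lambda$ and $\beta=0.99$, and consider the noiseless limit $H\to\infty$, in which the workers come to rest between resets. Suppose that one of the four margins $\langle w_k,x_i\rangle$ equals $\Lambda$ and the others lie in $[0,\Lambda/20]$.

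Averaging either coordinate makes one margin at most $-3\Lambda/16$ and leaves the others in $[0,31\Lambda/40]$. Momentum then carries a margin $-h$ to $\beta h/\gamma=99h$. The same configuration therefore recurs, more than 18 times larger.

### 3.2 Look-ahead reset

Put $y=x+\eta\beta m$ and $z=x-\alpha\beta^2m$, so that $x=\beta y+\gamma z$. The look-ahead point $z$ is where the model would stop if all future gradients vanished. Its average is an auxiliary variable in the proofs of [1].

Nesterov's potential is $F(y)+\frac{\gamma^2}{2\eta}\|z-x_*\|^2$. The reset in Algorithm 1 shifts both $y$ and $z$, although only the distance term is compatible with partial averaging. Algorithm 2 therefore synchronizes $z$ alone.

> **Algorithm 2: Look-ahead reset (LAR)**
> 1. Initialize $y_{i,0}=z_{i,0}=x_0$ for all $i\in[n]$.
> 2. For $t=1,\dots,T$, on all workers $i$ in parallel:
> 3. $\quad x_{i,t-1}\leftarrow(1-\gamma_t)y_{i,t-1}+\gamma_tz_{i,t-1}$, $\quad g_{i,t}\leftarrow\nabla f(x_{i,t-1};\xi_{i,t})$
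> 4. $\quad y_{i,t}\leftarrow x_{i,t-1}-\eta_tg_{i,t}$, $\quad z_{i,t-\frac12}\leftarrow z_{i,t-1}-(\eta_t/\gamma_t)g_{i,t}$
> 5. $\quad z_{i,t}\leftarrow\mathrm{PSync}(z_{i,t-\frac12},\mathcal C_1)$, where the mask may be empty

With constant parameters and no communication, the two algorithms coincide. Both keep two vectors of state. Table 1 compares their guarantees.

**Table 1: Safe step sizes, up to constants. The last three rows assume identical convex data.**

| Method | Step size | Status |
|---|---|---|
| Local momentum, non-convex [7, 8] | $\gamma\min\{\gamma,p\}/L$ | sufficient |
| **M-CSER** | $\gamma\max\{\gamma,p\}/L$ | **necessary and sufficient** |
| M-CSER with full resets, or on quadratics | $\gamma/L$ | sufficient |
| **LAR** | $1/L$ | sufficient |

## 4 Convergence analysis

### 4.1 Assumptions

**Assumption 1.** Each $F_i$ is convex and $L$-smooth, and $F$ has a minimizer $x_*$.

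**Assumption 2.** Given the past, the gradient noises are independent across workers, with mean zero and variance at most $\sigma^2$. Each random mask is independent of everything computed before it.

**Assumption 3.** $\frac1n\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

Assumptions 1 and 2 hold throughout, and Assumption 3 is used only for Theorem 4. *Identical data* means $F_i=F$ for all $i$. We never assume bounded gradients.

### 4.2 Main results

The proofs are in the appendix. Let $R=\|x_0-x_*\|$ and $\Delta=F(x_0)-F(x_*)$. For $X=(x_1,\dots,x_n)$, define
$$\Phi(X)=\frac1n\sum_iF_i(x_i)-F(x_*),\qquad \mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\,\Phi(X_{t-1}).$$
A bar denotes the average over workers. For identical data, $F(\bar x)-F(x_*)\le\Phi(X)$. We call a run *stable* if $\sup_T\mathrm{Err}_T<\infty$.

**Theorem 1.** *For identical data and $\eta\le\gamma\max\{\gamma,p\}/(9L)$, M-CSER satisfies*
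$$\mathrm{Err}_T\le\frac{\gamma R^2}{2\eta T}+\frac{7\Delta}{\gamma T}+\frac{14\eta\sigma^2}{\gamma}.$$

The bound contains none of $\delta_1,\delta_2,H$. Up to constants it is the bound of a lone worker (Theorem 3 with empty masks). The step-size condition cannot be relaxed.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, and take $B\ge3$ blocks of $n$ coordinates each. Let $\beta\in[0,1)$, $H\ge1$, $0<\delta_1\le\frac12$, $\delta_2\le p$, $\sigma>0$, and*
$$\eta\ge C\gamma\max\{\gamma,p\}/L .$$
*Then there are an $L$-smooth, strongly convex $F$, shared by all workers, and bounded i.i.d. additive noise of variance at most $\sigma^2$, such that M-CSER started at $x_*$ satisfies*
$$\liminf_{T\to\infty}\tfrac1T\log\mathrm{Err}_T>0 .$$
*If $p\le\gamma$, then $n\ge2$ suffices, and the same holds with $F(\bar x_{t-1})-F(x_*)$ in place of $\Phi(X_{t-1})$.*

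Every CSER configuration in [1, Appendix C] has $\delta_1\le\frac12$ and $\delta_2=p$. For long reset intervals, the divergence does not depend on rare events.

**Corollary 1.** *Let $n=B=2$, $\delta_1=\frac12$, $\delta_2=0$, $H\ge10/\gamma$ and $\eta\ge C\gamma^2/L$. There is an $L$-smooth loss of the form (1) on $\mathbb R^2$, with $\mu>0$, for which the following holds. Under isotropic Gaussian gradient noise of any positive variance, the state $(x_{i,kH},m_{i,kH})_{i=1,2}$ tends to infinity almost surely as $k\to\infty$.*

Within the range $\eta\le\gamma/(2L)$ of [1], divergence needs three ingredients at once: partial resets, a non-quadratic loss, and momentum.

**Proposition 1.** *For identical, strongly convex data and $\eta\le\gamma/(2L)$, M-CSER is stable in each of these cases: (a) $\delta_1\in\{0,1\}$; (b) $F$ is quadratic; (c) $\beta=0$.*

**Remark 1.** When $p\le\gamma$, periodic full averaging tolerates a step size larger by a factor $\Omega(1/\gamma)$ than partial averaging at the same bandwidth. An analysis on quadratics cannot detect this gap. There is no conflict with [1, Theorem 2], since our examples have unbounded gradients.

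Look-ahead reset has no such threshold.

**Theorem 3.** *Take identical data, $\gamma_t=\gamma$ and $\eta_t=\eta\le1/L$. For any sequence of shared masks, even one chosen adaptively, LAR satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\Phi(Y_t)\le\frac{\gamma R^2}{2\eta T}+\frac{\Delta}{\gamma T}+\frac{\eta\sigma^2}{\gamma}.$$

We may therefore let $\beta\to1$, as acceleration requires. The next result shows that the communication remains useful.

**Theorem 4.** *Suppose Assumption 3 holds and each coordinate is selected with probability $p$ in every iteration. Take $\gamma_t=\frac2{t+1}$ and $\eta_t=\frac{\eta t}{t+1}$ with $\eta\le1/L$. Put $\sigma_p^2=\sigma^2+\zeta^2/p$ and $\mathcal E=\frac{2R^2}{\eta T^2}+\frac{\eta T\sigma_p^2}2$. Then LAR satisfies*
$$\mathbb EF(\bar y_T)-F(x_*)\le\min\Big\{\mathcal E,\ \frac{4R^2}{\eta T^2}+\frac{\eta T\sigma^2}n+\frac{20\eta LT}p\,\mathcal E\Big\}.$$

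**Corollary 2.** *With $\eta=\min\{\frac1L,\frac{2R}{\sigma_pT^{3/2}}\}$, the error in Theorem 4 is at most*
$$\frac{2LR^2}{T^2}+\frac{2\sigma R}{\sqrt T}+\frac{2\zeta R}{\sqrt{pT}}.$$
*If $\sigma>0$ and $\eta=\min\{\frac1L,\frac{R\sqrt n}{\sigma T^{3/2}}\}$, it is at most $5\sigma R/\sqrt{nT}+O(1/T)$ as $T\to\infty$, which is a linear speedup.*

**Remark 2.** The corresponding accelerated terms of FedAc [13] and of local SGD with an accelerated outer optimizer [19] have order $LR^2/(pT^2)$, up to logarithms. The first bound above removes the factor $1/p$ and allows heterogeneous data. Its noise term has no factor $1/\sqrt n$, which requires the second step size.

## 5 Conclusion

Partial synchronization and local momentum are compatible exactly up to step sizes of order $(1-\beta)\max\{1-\beta,p\}/L$. Synchronizing the look-ahead point removes this restriction.

The threshold is proved for identical convex data. The constant $C$ is very large and not optimized, so we make no claim about particular training runs with $\beta=0.9$. For $p\gg\gamma$, we prove divergence of the local models but not of their average. We ran no experiments.

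## Broader Impact

This work is theoretical. It may help to diagnose failures of low-bandwidth training and so avoid wasted computation.

# Appendix

**Notation.** Translate so that $x_*=0$. Capital letters denote $n$-tuples, with inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$. Then $\Phi$ is convex and $L$-smooth, with $\Phi(0)=0$ and $\nabla\Phi(X)=(\nabla F_i(x_i))_i$. Write $G_t=D_t+N_t$, where $D_t=\nabla\Phi(X_{t-1})$ and $N_t$ is the noise. With $D_*=\nabla\Phi(0)$, convexity and smoothness give
$$\langle D_t,X_{t-1}\rangle\ge\Phi(X_{t-1})+\tfrac1{2L}\|D_t-D_*\|^2.\tag{2}$$

Let $P$ average over workers, and let $Q=I-P$. Let $S_t,S_t'$ be the coordinate projections selected by $\mathcal C_1,\mathcal C_2$. In M-CSER, $S_t=0$ unless $H\mid t$. With $\Pi_t=I-S_t'Q$, Algorithm 1 reads
$$U_t=\eta(\beta^2M_{t-1}+(1+\beta)G_t),\qquad X_{t-\frac12}=X_{t-1}-\Pi_tU_t,$$
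$$J_t=S_tQX_{t-\frac12},\qquad X_t=X_{t-\frac12}-J_t .$$
Put $q=1-\delta_2$, $W=\mathbb E\Pi_t=P+qQ$ and $\|V\|_W^2=\langle V,WV\rangle$. For fixed $V$,
$$\mathbb E\|\Pi_tV\|^2=\|V\|_W^2,\quad \mathbb E\|\Pi_tV\|_{W^{-1}}^2=\|V\|^2,\quad \mathbb E\|(\Pi_t-W)V\|^2_{W^{-1}}=\delta_2\|QV\|^2.\tag{3}$$
Unmarked sums run over $t\in[T]$.

## A Special cases

**Lemma 1 (Energy).** *Take identical data and $\eta\le\gamma/(2L)$. Define*
$$E_t=\Phi(X_t)+\tfrac{\eta\beta}2\|M_t\|_W^2,\qquad \Psi_t=\tfrac{\beta(1-\beta^2)}2\|M_{t-1}\|_W^2+(1+\tfrac\beta2)\|D_t\|_W^2 .$$
*Then*
$$\mathbb E\|U_t\|_W^2\le\eta^2\big(\tfrac4{3\gamma}\mathbb E\Psi_t+4\sigma^2\big),\tag{4}$$
$$\mathbb EE_t\le\mathbb EE_{t-1}-\tfrac{2\eta}3\mathbb E\Psi_t+\eta\sigma^2+\tfrac L2\mathbb E\|J_t\|^2.\tag{5}$$
*The last term can be dropped if $\delta_1\in\{0,1\}$.*

*Proof.* By Cauchy–Schwarz,
$$\|\beta^2M_{t-1}+(1+\beta)D_t\|_W^2\le\Big(\frac{2\beta^3}{\gamma(1+\beta)}+\frac{(1+\beta)^2}{1+\beta/2}\Big)\Psi_t\le\frac{\beta^2+\frac43(1-\beta^2)}\gamma\Psi_t .$$
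Adding the noise gives (4).

By smoothness and (3), the half step increases $\mathbb E\Phi$ by at most
$$\mathbb E\big[-\eta\beta^2\langle D_t,WM_{t-1}\rangle-\eta(1+\beta)\|D_t\|_W^2+\tfrac L2\|U_t\|_W^2\big].$$
The kinetic term increases in expectation by at most
$$\tfrac{\eta\beta}2\mathbb E\big[-(1-\beta^2)\|M_{t-1}\|_W^2+2\beta\langle D_t,WM_{t-1}\rangle+\|D_t\|_W^2+\sigma^2\big].$$
The cross terms cancel, leaving $-\eta\mathbb E\Psi_t+\frac{\eta\beta}2\sigma^2+\frac L2\mathbb E\|U_t\|_W^2$. By (4), the last term is at most $\frac\eta3\mathbb E\Psi_t+\eta\gamma\sigma^2$.

At a reset from $X$, smoothness gives
$$\mathbb E\Phi(X-J_t)\le\Phi(X)-\delta_1\langle\nabla\Phi(X),QX\rangle+\tfrac L2\mathbb E\|J_t\|^2 .$$
Here $\langle\nabla\Phi(X),QX\rangle\ge\Phi(X)-\Phi(PX)\ge0$, which proves (5). If $\delta_1=1$, the reset gives $PX$ and does not increase $\Phi$. ∎

*Proof of Proposition 1.* Let $\mu$ be the strong convexity constant.

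(a) Sum (5) and use $\Psi_t\ge q\|D_t\|^2\ge2q\mu\Phi(X_{t-1})$.

(b) By (3), and because resets do not increase $\|X\|_{W^{-1}}$,
$$\mathbb E\|X_t\|^2_{W^{-1}}\le\mathbb E\big[\|X_{t-1}\|^2_{W^{-1}}-2\langle X_{t-1},U_t\rangle+\|U_t\|^2\big].\tag{6}$$
Let $A=\nabla^2F$ and $V_t=\|X_t\|_{W^{-1}}^2+\eta\beta\|M_t\|^2_{A^{-1}}$. Let $\Psi_t'$ be $\Psi_t$ with $A^{-1}$ in place of $W$. We have $X_{t-1}=A^{-1}D_t$ and $\|U_t\|^2\le L\|U_t\|^2_{A^{-1}}$. Hence the half-step computation of Lemma 1, doubled, gives
$$\mathbb EV_t\le\mathbb EV_{t-1}-\tfrac{4\eta}3\mathbb E\Psi'_t+2\eta\sigma^2/\mu .$$
Sum over $t$ and use $\Psi_t'\ge2\Phi(X_{t-1})$.

(c) Here $U_t=\eta G_t$. Then (6) and (2) give $\mathrm{Err}_T\le R^2/(2\eta T)+\eta\sigma^2/2$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Let $Z_t=X_t-\alpha\beta^2WM_t$ and $Z_{t-\frac12}=Z_t+J_t$. Since $U_t+\alpha\beta^2(M_t-M_{t-1})=\alpha G_t$,
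$$Z_{t-\frac12}=Z_{t-1}-\alpha WG_t-(\Pi_t-W)U_t.\tag{7}$$

**Case I: $p\le\gamma$.** By (7) and (3), the half step increases $\mathbb E\|Z\|^2_{W^{-1}}$ by at most
$$\mathbb E\big[-2\alpha\langle X_{t-1},D_t\rangle+\alpha^2\big(\gamma\|M_{t-1}\|^2+\gamma^{-1}\|D_t\|^2\big)+\alpha^2\|G_t\|^2+\|U_t\|^2\big].$$
Since $\langle X_{t-\frac12},J_t\rangle=\|J_t\|^2$, the reset increases $\|Z\|^2_{W^{-1}}$ by
$$-q^{-1}\|J_t\|^2+2\alpha\beta^2\langle S_tM_t,J_t\rangle\le\alpha^2\|S_tM_t\|^2 .$$

Let $\mathcal G=\sum\mathbb E\|D_t\|^2$. Splitting $M_t$ into its gradient and noise parts gives
$$\mathbb E\|M_t\|^2\le\frac2\gamma\sum_{s\le t}\beta^{t-s}\mathbb E\|D_s\|^2+\frac{2\sigma^2}\gamma .$$
Thus $\gamma\sum\mathbb E\|M_t\|^2\le2\mathcal G/\gamma+2T\sigma^2$. Using $(1-\beta^H)^{-1}\le1+\frac1{\gamma H}$ and $p\le\gamma$, we also get
$$\sum\mathbb E\|S_tM_t\|^2\le\frac2\gamma\Big(\delta_1+\frac p\gamma\Big)\mathcal G+\frac{2pT\sigma^2}\gamma\le\frac{4\mathcal G}\gamma+2T\sigma^2 .$$
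Finally, $U$ is a convolution of $G$ with nonnegative weights of sum $\alpha$, so $\sum\|U_t\|^2\le\alpha^2\sum\|G_t\|^2$. Telescoping gives
$$2\alpha\sum\mathbb E\langle X_{t-1},D_t\rangle\le R^2+\alpha^2(9\mathcal G/\gamma+6T\sigma^2).$$
Apply (2) with $D_*=0$. Since $9\alpha/\gamma\le1/L$, the term in $\mathcal G$ is absorbed, and $\mathrm{Err}_T\le R^2/(2\alpha T)+3\alpha\sigma^2$.

**Case II: $p>\gamma$.** We first bound the disagreement. Let $\mathcal U=\sum\mathbb E\|U_t\|_W^2$. Let $b_k$ be the sum of $(\mathbb E\|U_t\|_W^2)^{1/2}$ over $(k-1)H<t\le\min\{kH,T\}$. Define $a_0=0$ and $a_k=\sqrt{1-\delta_1}\,a_{k-1}+b_k$.

By Minkowski's inequality, $\mathbb E\|QX\|^2\le a_k^2$ throughout period $k$, including just before its reset. Young's convolution inequality gives $\sum_ka_k^2\le4\delta_1^{-2}\sum_kb_k^2\le4H\mathcal U/\delta_1^2$. Hence
$$\sum\mathbb E\|QX_t\|^2\le4\mathcal U/p^2,\qquad\sum\mathbb E\|J_t\|^2\le4\mathcal U/p.\tag{8}$$
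Sum (5), and use (8), (4) and $\eta L\le\gamma p/9$:
$$\mathbb EE_T+\tfrac\eta3\sum\mathbb E\Psi_t\le\Theta:=\Delta+2\eta\sigma^2T.\tag{9}$$
Now (4) gives $\mathcal U\le6\alpha\Theta$, and (8) gives $L\sum\mathbb E\|QX_t\|^2\le3\Theta/p\le3\Theta/\gamma$.

Averaging (7) over the workers gives $\bar z_t=\bar z_{t-1}-\alpha\bar g_t$. We have the identity
$$2\beta^2\langle\bar m_{t-1},\bar g_t\rangle+\|\bar g_t\|^2=\beta\|\bar m_t\|^2-\beta^3\|\bar m_{t-1}\|^2+\gamma\|\bar g_t\|^2 .$$
Since $\|PV\|\le\|V\|_W$, expanding $\|\bar z_t\|^2$ and telescoping yields
$$2\alpha\sum\mathbb E\langle PX_{t-1},D_t\rangle\le R^2+\alpha^2\Big(\tfrac2\eta\mathbb EE_T+2\sum\mathbb E\Psi_t+\gamma\sigma^2T\Big)\le R^2+\frac{7\alpha\Theta}\gamma ,$$
where the last step uses (9). For identical data $Q\nabla\Phi(PX)=0$, so
$$\langle PX,\nabla\Phi(X)\rangle=\langle X,\nabla\Phi(X)\rangle-\langle QX,\nabla\Phi(X)-\nabla\Phi(PX)\rangle\ge\Phi(X)-L\|QX\|^2 .$$
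Therefore $T\,\mathrm{Err}_T\le R^2/(2\alpha)+7\Theta/\gamma$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Reduction to one kick.** It suffices to prove exponential growth, in expectation over the masks, when the noise takes prescribed values at one iteration and vanishes at all others. We call these values a *kick*.

Indeed, let each noise vector be zero with probability $1-\rho$, and otherwise uniform on a finite symmetric set containing the kick vectors. The prescribed pattern up to time $T$ has probability at least $c_\rho(1-\rho)^{nT}$, independently of the masks. The excess loss is nonnegative, so the growth survives for small $\rho$. Small $\rho$ also makes the variance at most $\sigma^2$.

Both constructions use only blocks 1 and 2. All other coordinates stay at zero.

**Lemma 2 (An isolated reset).** *Let $B\ge3$, $\delta_1\le\frac12$ and $\delta_2\le p$. Let $\ell\ge1/p$ be a multiple of $H$. Consider $2\ell$ or $3\ell$ iterations following a multiple of $H$, numbered from 1. With probability at least $\frac12e^{-36p\ell}$, the only selection of block 1 or 2 by either compressor is one selection of block 2 by $\mathcal C_1$, at a time $r\in(\ell,2\ell]$. Given this event, $r$ is uniform on the multiples of $H$ in that interval.*

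*Proof.* A mask of level $\delta\le\frac12$ misses both blocks with probability at least $e^{-6\delta}$. For $\delta\le\frac13$, this follows from the bound $1-2\delta$. For $\delta>\frac13$, we have $B\ge4$ and the probability is at least $\frac16$. The mask selects block 2 but not block 1 with probability at least $\delta/2$. Sum over the $\ell/H$ equally likely values of $r$. ∎

#### Frequent resets

We find absolute constants $K,K_0\ge1$ such that Theorem 2 holds whenever $p\ge K_0\gamma$ and $\eta L\ge3K\gamma p$.

**The loss.** For $u\in\mathbb R^2$, put $s(u)=(u_1+u_2)/\sqrt2$ and $b(u)=(u_1-u_2)/\sqrt2$. For $\kappa\in(0,1]$, define
$$\varphi(u)=\tfrac\lambda2(b-\kappa s)_+^2+\tfrac\lambda2(-b-\kappa s)_+^2 .$$
Let $x^{(k)}\in\mathbb R^2$ consist of the $k$th coordinates of blocks 1 and 2. Set
$$F(x)=\sum_{k=1}^n\varphi\Big(x^{(k)}-\frac1n\sum_{j=1}^nx^{(j)}\Big)+\frac{\lambda\kappa^2}2\|x\|^2 .$$
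This function is strongly convex and $3\lambda$-smooth.

Consider states of the form $x_i^{(k)}=(\mathbf 1_{k=i}-\frac1n)u$ and $-\eta m_i^{(k)}=(\mathbf 1_{k=i}-\frac1n)v$. The gradients have the same form, with $u$ replaced by
$$g(u)=(1-\tfrac1n)\nabla\varphi(u)-\tfrac1n\nabla\varphi(-u)+\lambda\kappa^2u,\qquad|g(u)|\le3\lambda|u| .$$
All averages over workers vanish, so PSync sets the selected coordinates to zero. The form is therefore preserved, and
$$v_t=\beta v_{t-1}-\eta g(u_{t-1}),\qquad u_t=(I-S_t)\big[u_{t-1}+(I-S'_t)(\beta v_t-\eta g(u_{t-1}))\big].$$
Let $h(u)=(b-\kappa s)_++(-b-\kappa s)_+$. Then $-\partial_s\varphi=\lambda\kappa h$, $h(-u)=h(u)+2\kappa s$, and $h\ge|b|-\kappa s$. For $n\ge3$, these give
$$-s(g(u))\ge\lambda\kappa\big[(1-\tfrac2n)|b|-2\kappa s\big]\ge\lambda\kappa\big(\tfrac13|b(u)|-2\kappa|u|\big).\tag{10}$$

**Parameters.** Take $\ell=H\lceil1/\delta_1\rceil\in[1/p,2/p]$ and
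$$c_1=\frac{e^{-72}}{2\cdot10^4},\quad\varepsilon=\frac{c_1}{1000},\quad\kappa=\frac{c_1}{576},\quad K=\frac{96}{\kappa c_1},\quad K_0=\frac{2K}\varepsilon .$$
Choose $\lambda$ so that $a:=\eta\lambda=K\gamma/\ell$. Then $3\lambda\le L$ and $\gamma\ell\le a\ell^2\le\varepsilon$.

**Comparison with free motion.** Consider $3\ell$ iterations from a state $(u,v)$ at a multiple of $H$. Put $\nu=|u|+\ell|v|$ and $\hat u=\max_{t\le3\ell}|u_t|$. Using the same masks, define $\tilde u_0=u$ and
$$\tilde u_t=(I-S_t)[\tilde u_{t-1}+(I-S_t')v].$$
Then $|\tilde u_t|\le3\nu$. Also $|\beta v_t-\eta g(u_{t-1})-v|\le(t+1)(\gamma|v|+3a\hat u)$. Summing gives $|u_t-\tilde u_t|\le12\varepsilon\nu+36\varepsilon\hat u$. Consequently,
$$\hat u\le4\nu,\qquad|u_t-\tilde u_t|\le156\varepsilon\nu.\tag{11}$$

**Resets keep $|b|$ large.** Let $I\subset[0,3\ell]$ be an arithmetic progression of diameter at least $\ell/2$. The mean of $|c+c't|$ over $I$ is at least $|c'|\ell/8$, by pairing mirror points. It is also at least $|c|-3\ell|c'|$. Hence it is at least $(|c|+\ell|c'|)/33$.

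Write $u=(u',u'')$, $v=(v',v'')$ and $\psi(t)=u'-u''+t(v'-v'')$. On the event of Lemma 2,
$$\sqrt2\,b(\tilde u_t)=\begin{cases}\psi(t),&0\le t<\ell,\\ \psi(t)+u''+rv'',&2\ell\le t<3\ell.\end{cases}$$
Let $I_1,I_2$ be the conditional means of $\sqrt2|b(\tilde u_t)|$ over these two ranges. Put $\nu_1=|u'-u''|+\ell|v'-v''|$ and $\nu_2=|u''|+\ell|v''|$. Applying the preceding bound in $t$ and then in $r$ gives $I_1\ge\nu_1/33$ and $I_2\ge\nu_2/33-3\nu_1$. Thus $\nu\le\nu_1+2\nu_2\le6567(I_1+I_2)$.

The event has probability at least $\frac12e^{-72}$. With (11), we obtain
$$\mathbb E\sum_{0\le t<3\ell}|b(u_t)|\ge(c_1-468\varepsilon)\ell\nu\ge c_1\ell\nu/2 .$$

**Growth.** Unroll $v_t$, and use (10), (11) and $\beta^{3\ell}\ge\frac12$:
$$\mathbb E\,s(v_{3\ell})\ge s(v)-3\gamma\ell|v|+a\kappa\ell\nu\Big(\frac{c_1}{12}-24\kappa\Big)\ge s(v)+\gamma\ell|v|\ge(1+\gamma\ell)s(v).$$
At time $H$, apply a kick of the symmetric form that makes $s(v_H)>0$. Then $\mathbb E\,s(v_{H+3k\ell})\ge(1+\gamma\ell)^ks(v_H)$. Since $|v_T|\le|v_H|+3a\sum_{t<T}|u_t|$, the sum $\sum_{t<T}\mathbb E|u_t|$ grows exponentially. The claim follows from Cauchy–Schwarz and $\Phi(X_t)\ge\lambda\kappa^2|u_t|^2/3$.

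#### Infrequent resets

Now let $p\le K_0\gamma$ and $n\ge2$. Use the loss (1), with $w_1,w_2$ supported on one coordinate from each of blocks 1 and 2. Choose $\lambda$ so that $a:=\eta\lambda=\Gamma^2\gamma^2$, where $\Gamma\ge4\cdot10^5$ is an absolute constant fixed below. If $\eta L\ge2\Gamma^2\gamma^2$ and $\mu\le\lambda$, the loss is $L$-smooth.

Split the workers into two groups, each containing between $\frac13$ and $\frac23$ of them. Workers in a group receive the same noise, so they stay equal. Each group and each $k\in\{1,2\}$ define a *particle* with scalar coordinates
$$x=\langle w_k,x_i\rangle,\qquad z=\langle w_k,x_i-\alpha\beta^2m_i\rangle .$$
Call the state *armed at scale $\Lambda$* if all of the following hold:

- one particle has $x\in[-\Lambda,-\Lambda/10]$;
- the other three have $x\in[\Lambda/10,\Lambda]$;
- all four have $|z-x|\le\Lambda/100$.

**Lemma 3 (Amplification).** *For each integer $r\ge10/\gamma$, there is $\varepsilon_0>0$ with the following property. Start from a state armed at scale $\Lambda$. Run $r$ iterations with $\mu\le\varepsilon_0$ and noise of norm at most $\varepsilon_0\Lambda$. Suppose that the only synchronization of blocks 1 and 2 is a reset of exactly one of them at the end. Then the final state is armed at a scale $\Lambda'\ge\Gamma\Lambda/800$, and $\|\bar x\|\ge\Lambda'/4$.*

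*Proof.* By homogeneity, take $\Lambda=1$. First let $\mu$ and the noise vanish. Until the reset, each particle follows
$$z_t=z_{t-1}+\tfrac a\gamma(x_{t-1})_-,\qquad x_t=\beta x_{t-1}+\gamma z_{t-1}+(1+\beta)a(x_{t-1})_- ,$$
$$z_t-x_t=\beta(z_{t-1}-x_{t-1})+\tfrac{\beta^2a}\gamma(x_{t-1})_- .$$
The three positive particles stay in $[0.09,1.01]$, with $|z-x|\le0.01$.

For the negative particle, $z$ is nondecreasing, so $x_t\ge-2$ always. Hence $z_t\le2at/\gamma$ and $x_t-x_{t-1}\le2\gamma+4at$. For $t\le1/(20\Gamma\gamma)$, this gives
$$x_t\le-\tfrac1{10}+2\gamma t+4at^2\le-\tfrac1{20}.$$
At $k=\lfloor1/(20\Gamma\gamma)\rfloor+1$, we therefore have $z_k\ge\Gamma/400-2\ge\Gamma/800$.

Next, $x_{k+j}\ge-2\beta^j+(1-\beta^j)z_k>0$ for all $j\ge1/\gamma$. So $z$ equals a constant $\Lambda'\ge\Gamma/800\ge500$ from time $t_1=k+\lceil1/\gamma\rceil\le4/\gamma$ onward. At time $t_1$ we have $-0.01\le z-x\le\Lambda'$, and afterwards $z-x$ contracts by $\beta$ per step. At time $r$ it is at most $e^{-6}\Lambda'\le\Lambda'/400$ in absolute value.

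Divide by $\Lambda'$. Up to relabeling, the four positions are within $1/400$ of $(1,0;0,0)$. In the basis $(w_1,w_2)$, the two coordinate projections are $\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$. If the first group has weight $\theta$, the reset sends $(1,0;0,0)$ to
$$\Big(\frac{1+\theta}2,\ \mp\frac{1-\theta}2;\ \frac\theta2,\ \pm\frac\theta2\Big).$$
Exactly one entry is negative, and all absolute values lie in $[\frac16,\frac56]$. The reset has norm at most 2 in the maximum norm, and it preserves $z-x$ and $\bar x$. Hence all claimed inequalities on the final state hold with slack at least $\Lambda'/200$.

The final state is continuous in $\mu$ and the noise, uniformly over the compact set of armed particle states. So the conclusions persist, with the same $\Lambda'$, for some $\varepsilon_0>0$. ∎

Let $\ell$ be the least multiple of $H$ that is at least $\max\{1/p,10/\gamma\}$. Then $p\ell\le11K_0$. In consecutive windows of $2\ell$ iterations, the events of Lemma 2 are independent. Each has probability at least $\pi_0=\frac12e^{-396K_0}$. When they occur, successive resets are between $\ell$ and $3\ell$ iterations apart.

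At time 1, give the first group the kick $-w_1$. One particle gets $z=\alpha$ and $0<x\le z$, and the others stay at zero. By the last part of the proof of Lemma 3, the first reset arms the state at scale $\alpha$ if $\mu$ is small. Fix $\mu>0$ small enough for this and for the finitely many $r\in[\ell,3\ell]$. Then, for some $c>0$,
$$\sum_{t\le2k\ell}\mathbb EF(\bar x_t)\ge\frac\mu2\sum_{t\le2k\ell}\mathbb E\|\bar x_t\|^2\ge c\,\big[\pi_0(\Gamma/800)^2\big]^k .$$
We choose $\Gamma$ so that the bracket is at least 2. Since $\Phi(X)\ge F(\bar x)$, Theorem 2 follows with $C=\max\{3K,2\Gamma^2\}$. ∎

*Proof of Corollary 1.* Use Lemma 3 with $r=H$ and $\mu=\min\{\varepsilon_0,\lambda\}$. Each group is now one worker, so the noises need not agree. Every reset selects exactly one block. From a state armed at scale 1, the noise satisfies the geometrically growing bounds of Lemma 3 forever with probability bounded below. On that event, the state tends to infinity.

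From any state, the last two noise vectors of a period can produce any value of $(X,M)$ before the reset. Indeed, the linear map from $(G_{H-1},G_H)$ to $(-X/\eta,M)$ has determinant $(1+\beta+\beta^2)-\beta(1+\beta)=1$ in each coordinate. An open set of these values becomes armed at scale 1 under either mask. The probability of hitting this set is positive and lower semicontinuous in the initial state.

So the probability of tending to infinity is bounded below on every compact set of states. By Lévy's zero–one law, its conditional probability at time $kH$ converges almost surely to its indicator. A trajectory that does not tend to infinity visits some compact set infinitely often, so this limit cannot be zero on it. Such trajectories therefore have probability zero. ∎

### B.3 Proofs of Theorems 3 and 4

Now $X_t,Y_t,Z_t$ are the iterates of Algorithm 2. Put $\alpha_t=\eta_t/\gamma_t$ and $\tau_t=\alpha_t/\gamma_t$. Note that $Y_t=(1-\gamma_t)Y_{t-1}+\gamma_tZ_{t-\frac12}$. Smoothness at $X_{t-1}$, convexity and (2) give
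$$\tau_t\Phi(Y_t)\le(\tau_t-\alpha_t)\Phi(Y_{t-1})+\alpha_t\langle D_t,Z_{t-\frac12}\rangle-\frac{\alpha_t}{2L}\|D_t-D_*\|^2+\frac{L\eta_t}2\alpha_t^2\|G_t\|^2.\tag{12}$$
Since $\mathbb E\langle N_t,Z_{t-\frac12}\rangle=-\alpha_t\mathbb E\|N_t\|^2$,
$$\mathbb E\Big[\alpha_t\langle D_t,Z_{t-\frac12}\rangle+\frac{\alpha_t^2}2\|G_t\|^2\Big]=\mathbb E\Big[\tfrac12\|Z_{t-1}\|^2-\tfrac12\|Z_{t-\frac12}\|^2+\alpha_t^2\|N_t\|^2\Big].\tag{13}$$
The same identity holds with $P$ applied to every vector. For any mask,
$$\|Z_t\|^2=\|Z_{t-\frac12}\|^2-\|S_tQZ_{t-\frac12}\|^2,\qquad PZ_t=PZ_{t-\frac12}.\tag{14}$$

*Proof of Theorem 3.* Sum (12)–(14), using $L\eta\le1$ and $\Phi\ge0$. This gives
$$\alpha\sum\mathbb E\Phi(Y_t)\le\frac\alpha\gamma\Delta+\frac12R^2+\alpha^2\sigma^2T .$$
Divide by $\alpha T$. ∎

*Proof of Theorem 4.* Here $\alpha_t=\eta t/2$, $\tau_t=\eta t(t+1)/4$ and $\tau_t-\alpha_t=\tau_{t-1}$. Thus
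$$\tau_TY_T=\sum\alpha_tZ_{t-\frac12},\qquad\sum\alpha_t^2\le\tau_T\eta T/2 .$$
Let $\mathcal Z=\sum\mathbb E\|QZ_{t-\frac12}\|^2$. By Jensen's inequality, $\mathbb E\|QY_T\|^2\le2\mathcal Z/(T+1)$.

Summing (12)–(14) gives
$$\tau_T\mathbb E\Phi(Y_T)+\tfrac p2\mathcal Z\le\tfrac12R^2+\tfrac12\tau_T\eta T\sigma^2 .$$
Convexity and Assumption 3 give $\Phi(Y)\ge\Phi(PY)-\zeta\|QY\|$. Young's inequality gives
$$\tau_T\zeta\sqrt{2\mathcal Z/(T+1)}\le\tfrac p4\mathcal Z+\tau_T\eta T\zeta^2/(2p).$$
Hence
$$\tau_T\mathbb E\Phi(PY_T)+\tfrac p4\mathcal Z\le\tau_T\mathcal E .$$
Since $\Phi(PY_T)=F(\bar y_T)-F(x_*)\ge0$, this proves the first bound and also $\mathcal Z\le4\tau_T\mathcal E/p$.

For the second bound, split (12) into its $P$ and $Q$ parts. On the $P$ part, use (13) with $\mathbb E\|PN_t\|^2\le\sigma^2/n$. On the $Q$ part, use $PD_*=0$ and $\alpha_tQG_t=QZ_{t-1}-QZ_{t-\frac12}$ to get
$$\langle QD_t,Z_{t-\frac12}\rangle-\tfrac1{2L}\|D_t-D_*\|^2\le\langle D_*,Z_{t-\frac12}\rangle+\tfrac L2\|QZ_{t-\frac12}\|^2,\qquad\sum\alpha_t^2\mathbb E\|QG_t\|^2\le4\mathcal Z .$$
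The terms in $D_*$ sum to $\tau_T\langle D_*,Y_T\rangle$. With $\tilde\Phi(Y)=\Phi(Y)-\langle D_*,Y\rangle$, we obtain
$$\mathbb E\tilde\Phi(Y_T)\le\frac{2R^2}{\eta T^2}+\frac{\eta T\sigma^2}{2n}+\Big(\frac T4+2\Big)\frac{\eta L\mathcal Z}{\tau_T}\le\frac{2R^2}{\eta T^2}+\frac{\eta T\sigma^2}{2n}+\frac{9\eta LT}p\mathcal E .$$
The function $\tilde\Phi$ is nonnegative and $L$-smooth, so
$$\Phi(PY)=\tilde\Phi(PY)\le2\tilde\Phi(Y)+L\|QY\|^2 .$$
Finally, $L\,\mathbb E\|QY_T\|^2\le2\eta LT\mathcal E/p$, which gives the second bound. Corollary 2 follows by substituting its two step sizes into the two bounds. ∎
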